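\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dl}{\operatorname{dl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{Oblivious Reductions from Planted Clique:\\
A Rigidity Theorem and a Junta Theorem\\ under the Planted Clique Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

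\begin{abstract}
We study which average-case reductions can start from a clique of size $k\le n^{1/2-\eps}$ planted in $G(n,1/2)$.
Call a many-one reduction in total variation \emph{oblivious} if the location of the structure it plants is a function of the input's planted set and of its own coins.
Apart from this, the reduction may be any polynomial-size circuit.
Our theorems assume the planted clique conjecture for polynomial-size circuits.

Our main result is a rigidity theorem for oblivious reductions whose output is a clique of size $\ell=\omega(\log^2n)$ in an $N$-vertex random graph or hypergraph of constant density $p$.
The output must be a graph, and
\[
p\ge 1/2,\qquad \ell=O(k),\qquad \ell/N\le n^{o(1)}\,k/n .
\]
Up to the factors $O(1)$ and $n^{o(1)}$, these are the parameters reached by deleting vertices, adding vertices and adding edges.
In the same regime, no oblivious reduction maps planted clique to partite planted clique, or planted biclique to planted clique.

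Our complementary result, on which the proof rests, is a junta theorem.
Every polynomial-size circuit has a set $J$ of $n^{\delta}$ vertices such that, for all but an $n^{-C}$ fraction of locations $S$, planting a clique on $S$ changes its acceptance probability by almost the same amount as planting one on $S\cap J$.
Here $\delta,C>0$ are arbitrary constants.
\end{abstract}

\section{Introduction}
Evidence for statistical--computational gaps usually comes from lower bounds in restricted models or from reductions.
The standard starting point for a reduction is the \emph{planted clique} problem~\cite{Jerrum,Kucera}: distinguish $G(n,1/2)$ from the same graph with a clique added on $k$ random vertices.
The problem is easy for $k=\Omega(\sqrt n)$~\cite{AKS} and is conjectured to be hard for $k\le n^{1/2-\eps}$, with support from Sum-of-Squares and statistical query lower bounds~\cite{BHKKMP,FGRVX}.
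Reductions carry this conjecture to sparse PCA, submatrix detection, community detection and other problems~\cite{BR,MW,HWX,BBH}.

Many reductions need a variant of the conjecture.
Hajek, Wu and Xu~\cite{HWX} assume hardness at every constant edge density.
Brennan and Bresler~\cite{BB} assume hardness of \emph{partite} planted clique, where the clique has exactly one vertex in each part of a known partition, and of unbalanced bipartite and hypergraph versions.
Luo and Zhang~\cite{LZ} ask whether the hypergraph version follows from the graph version.
In the other direction, the statistical query bounds of~\cite{FGRVX} concern planted \emph{bicliques}, and we know of no reduction from bicliques to cliques.

Our starting point is a remark of Mosievskiy and Reyzin~\cite{MR}.
In their study of multiple planted structures, they observe that cutting one planted set along a partition gives blocks of fluctuating size.
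They state that no null-preserving statistical query post-processing can make the sizes equal.
The same obstacle separates planted clique from its partite version.
It is not an information-theoretic obstacle, since an unbounded reduction can solve its input and then output whatever it likes.
We show that the hardness of planted clique itself turns it into a theorem for a broad class of efficient reductions, and that the same argument covers the other variants.
\begin{itemize}[leftmargin=2em,nosep]
\item \textbf{Rigidity.} Under the conjecture, an oblivious reduction to a planted clique problem of constant density matches most output clique vertices to single input clique vertices. This determines its possible parameters.
\item \textbf{Juntas.} Under the conjecture, the acceptance probability of a polynomial-size circuit depends, up to a small error, on only a bounded number of the vertices of almost every planted clique.
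\end{itemize}

\subsection{Main result (rigidity): reductions between planted clique problems}

A reduction in total variation maps the null distribution to the null distribution and the planted distribution to the planted distribution, up to $o(1)$ error.
We call it \emph{oblivious} if the planted set of the output is determined by the planted set of the input and the coins of the reduction.
This function need not be efficiently computable, and each output edge may depend on the whole input in any efficient way.
Subsampling, padding, cloning, lifting and rotating, the operations used in~\cite{MW,HWX,BBH,BB,HS}, all place their signal in this way.

Assume the planted clique conjecture for polynomial-size circuits, and consider outputs of constant density whose planted sets have size $\omega(\log^2 n)$.
Theorems~\ref{thm:main} and~\ref{thm:bip} show that there is no oblivious reduction
\begin{enumerate}[leftmargin=2em,nosep]
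\item from planted clique to partite planted clique, or to a clique having exactly $b$ vertices in each part, for any fixed $b$;
\item from planted clique at density $1/2$ to planted clique at a density $p<1/2$;
\item from balanced planted biclique to planted clique;
\item from cliques of size $n^{\alpha}$ among $n$ vertices to cliques of size $N^{\beta}$ among $N$ vertices, for $\beta>\alpha$;
\item from planted clique to planted clique in $d$-uniform hypergraphs, for $d\ge3$;
\item from planted clique to an $\ell_1\times\ell_2$ biclique in an $N_1\times N_2$ graph, unless $\ell_1\ell_2=o(\min\{N_1,N_2\})$.
\end{enumerate}
In each case the input clique has size at most $n^{1/2-\eps}$.
The output may have any polynomial size, and the reduction need only work for an inverse-polynomial fraction of the input locations.

Turning a hypothetical reduction into an algorithm is a familiar method in cryptography~\cite{BV}, and there are well-known limits on worst-case to average-case reductions~\cite{FF,BT}.
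For the problems above, the only earlier obstruction we know of compares running times.
Planted hypercliques can be detected in time $N^{O(\sqrt{\log N})}$ by exhaustive search, so item 5 holds for all polynomial-time reductions if planted clique needs time $n^{\Omega(\log n)}$.
This comparison does not give the other five items, and we assume only superpolynomial hardness.

Our theorems do not say that any of the variant conjectures is false, or that it cannot be derived from the usual one by other means.
Remark~\ref{rem:scope} lists what they leave open.

\subsection{Complementary result (juntas): circuits on a planted clique}

For a circuit $g$, let $F_g(S)$ be its acceptance probability when a clique is planted on the set $S$.
The planted clique conjecture concerns the average of $F_g(S)$ over $S$.
Theorem~\ref{thm:junta} shows that it controls almost every individual value.
For any constants $\delta,C>0$ there is a set $J$ of at most $n^\delta$ vertices with
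\[
F_g(S)=F_g(S\cap J)\pm n^{-\Omega(1)}
\]
for all but an $n^{-C}$ fraction of the $k$-sets $S$.
The freedom to choose $C$ is essential for us, because a given output edge of a reduction is planted only with inverse-polynomial probability.
As a by-product, the usual conjecture implies hardness with $O(\log n)$ bits of secret leakage, provided that every pair of vertices lies in the clique with probability $n^{-\Omega(1)}$ (Corollary~\ref{cor:leak}).

The closest prior results are due to Hirahara and Shimizu~\cite{HS} and to Nagda and Raghavendra~\cite{NR}.
The former prove that many forms of the conjecture are equivalent, and our Lemma~\ref{lem:embed} is a version of their embedding reduction.
The latter show that, under the conjecture, low-degree polynomials give the optimal distinguishing advantage for a uniformly random location.
Our Lemma~\ref{lem:tail} is in the same spirit, but it bounds the high-degree contribution location by location, with no cancellation between locations.

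\section{A Rigidity Theorem for Reductions from Planted Clique}\label{sec:rigid}

The proof combines two constraints.
The first is computational.
By the junta theorem, which is proved independently in Section~\ref{sec:junta}, each edge of the output clique is forced by a bounded number of input clique vertices.
The second is statistical.
On a null input the output is nearly a truly random graph, so many of its edges cannot be predicted from few input bits.
Counting arguments then show that each output vertex can use only one input vertex of its own.

\subsection{Planted cliques and reduction preliminaries}

\subsubsection{Model}

For $S\subseteq[n]$, let $P_S$ be the law of $G(n,1/2)$ conditioned on $S$ being a clique, and let $Q_n=P_\emptyset$.
Let $P_{n,k}$ be the average of $P_S$ over all $k$-sets.
We identify a graph with its edge set.

\begin{conjecture}[planted clique]\label{conj:pc}
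For all constants $\eps,C>0$, all sufficiently large $n$ and all $k\le n^{1/2-\eps}$, every Boolean circuit $g$ of size at most $n^C$ satisfies $\E_{P_{n,k}}g-\E_{Q_n}g\le 1/2$.
\end{conjecture}

Throughout, $\eps>0$ is fixed, $k=k(n)\le n^{1/2-\eps}$, and $\kappa:=k/n$.
Unless we say otherwise, a random $S$ is a uniform $k$-set, so that $\Prb[W\subseteq S]\le\kappa^{|W|}$ for every $W$.
A family of $k$-sets is \emph{large} if it contains an $n^{-O(1)}$ fraction of all $k$-sets.

\subsubsection{Oblivious reductions}

Fix constants $d\ge2$ and $p\in(0,1)$, and let $N\le n^{O(1)}$ and $\ell=\omega(\log^2n)$.
A \emph{slot} is a $d$-subset of $[N]$.
The random hypergraph $G_d(N,p)$ contains each slot independently with probability $p$.

\begin{definition}[oblivious reduction]\label{def:red}
An \emph{oblivious reduction with parameters $(d,N,\ell,p)$} is a polynomial-size circuit family $R(A,r)$, mapping a graph $A$ on $[n]$ and uniform coins $r$ to a set of slots, such that:
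\begin{enumerate}[leftmargin=2em,nosep]
\item For $A\sim Q_n$, the law of $R(A,r)$ is within $o(1)$ of $G_d(N,p)$ in total variation.
\item There are a large family $\cS$ and a function $\phi(S,r)\in\binom{[N]}{\ell}$ such that, for uniform $S\in\cS$ and $A\sim P_S$, the set $\phi(S,r)$ is a clique of $R(A,r)$ with probability $1-o(1)$.
\end{enumerate}
\end{definition}

Condition 2 asks for less than closeness to the planted distribution.
For the partite problem we need one more property of that distribution.

\begin{definition}[$b$-partite output]\label{def:part}
Let $d=2$, fix a constant $b\ge1$, and fix a partition of $[N]$ into $\ell/b$ parts.
The reduction is \emph{$b$-partite} if $\phi(S,r)$ has exactly $b$ vertices in each part and, with probability $1-o(1)$ in Condition 2, no vertex outside $\phi(S,r)$ has more than $(1+p)\ell/2$ neighbors in it.
\end{definition}

A clique planted in $G(N,p)$ has the last property by Hoeffding's inequality.
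So an oblivious reduction in total variation to partite planted clique is $1$-partite.

\begin{definition}[bipartite input]
The reduction has \emph{bipartite input} if there is $L\subseteq[n]$ such that $R(A,r)$ depends on $A$ only through the pairs between $L$ and $[n]\setminus L$.
\end{definition}

An oblivious reduction from the $k/2\times k/2$ planted biclique problem on $n/2+n/2$ vertices has this form, with the large family $\cS=\{S:|S\cap L|=k/2\}$.

\subsubsection{Typical outputs}

Let $\dl(z)$ be the \emph{description length} of a finite object $z$, that is, the length of a shortest binary program that prints $z$ on a fixed universal machine.
The program has no access to $R$ or to its coins.

\begin{definition}[typical hypergraph]
A hypergraph $G$, with slot indicators $G_e$, is \emph{typical} if every set $E$ of slots satisfies
\[
\textstyle\sum_{e\in E}(G_e-p)\le\sqrt{|E|\,(\dl(E)+\log^2n)} .
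\]
\end{definition}

\begin{lemma}\label{lem:typical}
$G_d(N,p)$ is typical with probability $1-o(1)$.
\end{lemma}
\begin{proof}
At most $2^s$ sets have description length $s$.
By Hoeffding's inequality, each violates the bound with probability at most $e^{-2s-2\log^2n}$.
Sum over $s$.
\end{proof}

\subsection{Construction of certificates}

For the rest of Section~\ref{sec:rigid}, assume Conjecture~\ref{conj:pc} and let $R$ be an oblivious reduction.
Fix a constant $0<\delta\le\min\{\eps/2,1/10\}$.
Once the coins $r$ are fixed, we write $\phi(S)=\phi(S,r)$ and
\[
g_e(A):=\mathbf 1\{e\in R(A,r)\},\qquad F_e(W):=\E_{A\sim P_W}\,g_e(A).
\]
The next lemma is the only place where the efficiency of $R$ is used.

\begin{lemma}[proof in~\ref{app:good}]\label{lem:good}
There are coins $r$, a large family $\cG$, a constant $D$, a sequence $\eta\to0$, and a set $J_e\subseteq[n]$ with $|J_e|\le n^\delta$ for each slot $e$, with the following properties.
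For $A\sim Q_n$, the output $R(A,r)$ is typical with probability at least $1-\eta$.
For every $S\in\cG$, writing $T_e:=S\cap J_e$:
\begin{enumerate}[leftmargin=2em,nosep]
\item $|F_e(S)-F_e(T_e)|\le\eta$ for every slot $e$, and $F_e(T_e)\ge1-\eta$ for every slot $e\subseteq\phi(S)$.
\item $\bigl|\bigcup_{e\subseteq Z}T_e\bigr|\le D|Z|$ for every $Z\subseteq[N]$ with $|Z|\le\log n$. In particular $|T_e|\le Dd$.
\item If $R$ is $b$-partite, then $\frac1\ell\sum_{y\in\phi(S)}F_{xy}(S)\le\frac{1+p}2+\eta$ for every $x\notin\phi(S)$.
\end{enumerate}
\end{lemma}

We fix these objects. Note that $J_e$ does not depend on $S$.

\begin{definition}[certificate]
A set $W\subseteq[n]$ \emph{certifies} the slot $e$ if $F_e(W\cap J_e)\ge1-\eta$.
\end{definition}

\begin{lemma}\label{lem:cert}
Let $S\in\cG$.
\begin{enumerate}[leftmargin=2em,nosep]
\item If $e\subseteq\phi(S)$ and $T_e\subseteq W\subseteq S$, then $W$ certifies $e$.
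\item If $W$ certifies $e$ and $|W|=O(1)$, then $F_e(W)\ge1-O(\eta)$.
\item If $W$ certifies $e$ and $W\subseteq S$, then $F_e(S)\ge1-O(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1) we have $W\cap J_e=T_e$.
For $V'\subseteq V$, the law $P_V$ is $P_{V'}$ conditioned on an event of probability at least $2^{-|V|^2}$.
Hence $1-F_e(V)\le2^{|V|^2}(1-F_e(V'))$.
Take $V'=W\cap J_e$.
The choice $V=W$ gives (2).
The choice $V=T_e$, together with Lemma~\ref{lem:good}(1), gives (3).
\end{proof}

\subsection{Key lemmas: compression, labels, useful slots}

\subsubsection{Few input pairs cannot force many slots}

\begin{lemma}\label{lem:compress}
Fix a constant $B$.
Let $E$ be a nonempty set of slots, and for each $e\in E$ let $\Pi_e\subseteq\binom{[n]}2$ have size at most $B$.
Put $\Pi=\bigcup_{e}\Pi_e$, and let $s$ be the description length of the list $(e,\Pi_e)_{e\in E}$.
Then
\[
\frac1{|E|}\sum_{e\in E}\ \Prb_{A\sim Q_n}\bigl[g_e(A)=1\ \big|\ \Pi_e\subseteq A\bigr]
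\ \le\ p+O_B\Biggl(\eta+\sqrt{\frac{s+|\Pi|+\log^2n}{|E|}}\Biggr).
\]
\end{lemma}
\begin{proof}
Let $E_i(A)=\{e\in E:|\Pi_e|=i,\ \Pi_e\subseteq A\}$. Then
\[
\sum_{e\in E}\bigl(\Prb[g_e=1\mid\Pi_e\subseteq A]-p\bigr)
=\sum_{i=0}^B2^i\;\E_{A\sim Q_n}\sum_{e\in E_i(A)}(g_e(A)-p).
\]
The set $E_i(A)$ can be computed from the list and from $|\Pi|$ bits of $A$, so $\dl(E_i(A))\le s+|\Pi|+O(\log n)$.
If $R(A,r)$ is typical, the inner sum is therefore $O\bigl(\sqrt{|E|(s+|\Pi|+\log^2n)}\bigr)$.
Otherwise it is at most $|E|$, and this case has probability at most $\eta$.
\end{proof}

When $\Pi_e=\binom W2$, the conditional probability in the lemma is $F_e(W)$.

\subsubsection{Certificates split over the output vertices}

Let $S\in\cG$, $X=\phi(S)$ and $\tau>0$.
Let $W_0$ be the set of $a\in S$ that lie in $T_e$ for at least a $\tau$ fraction of the slots $e\subseteq X$.
For $x\in X$, let $W_x$ be the set of $a\in S$ that lie in $T_e$ for at least a $\tau$ fraction of the slots with $x\in e\subseteq X$.
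We call the elements of $W_x$ the \emph{labels} of $x$.
Since $|T_e|\le Dd$, all these sets have size at most $w:=Dd/\tau$.
Write $W_e:=W_0\cup\bigcup_{x\in e}W_x$, and call $e\subseteq X$ \emph{exceptional} if $T_e\not\subseteq W_e$.

\begin{lemma}\label{lem:labels}
For every constant $\gamma>0$ there is a constant $\tau>0$ such that, for every $S\in\cG$, at most a $\gamma$ fraction of the slots in $\phi(S)$ are exceptional.
\end{lemma}
\begin{proof}
Let $m$ be a large constant and put $\tau=1/(4m^d)$.
Let $\beta$ be the fraction of exceptional slots, and choose $a_e\in T_e\setminus W_e$ for each of them.
Let $Z$ be a uniform $m$-subset of $X$.
Call an exceptional slot $e\subseteq Z$ \emph{isolated} if $a_e\notin T_{e'}$ for every $e'\subseteq Z$ with $|e'\cap e|\le1$.

Condition on $e\subseteq Z$.
The slots disjoint from $e$ form a $1-o(1)$ fraction of all slots in $X$.
As $a_e\notin W_0$, at most a $2\tau$ fraction of them have $a_e\in T_{e'}$.
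For $x\in e$, the same bound holds among the slots with $e'\cap e=\{x\}$, because $a_e\notin W_x$.
By a union bound, $e$ is isolated with probability at least $1-2\tau m^d=1/2$.
So some $Z$ contains at least $\frac\beta2\binom md$ isolated slots.

Two isolated slots with the same $a_e$ share at least two vertices.
Each value of $a_e$ therefore occurs at most $d^2m^{d-2}$ times.
By Lemma~\ref{lem:good}(2), there are at most $Dm$ values.
Thus $\frac\beta2\binom md\le Dd^2m^{d-1}$, which gives $\beta=O(1/m)$.
\end{proof}

\begin{lemma}\label{lem:d2}
$d=2$.
\end{lemma}
\begin{proof}
Take any $S\in\cG$ and $\gamma=(1-p)/2$.
Apply Lemma~\ref{lem:compress} to $E=\binom Xd$ and $\Pi_e=\binom{W_e}2$.
The list is described by $X$, $W_0$ and the sets $W_x$, so $s=O(\ell\log n)$.
Only $O(\ell)$ input vertices occur, so $|\Pi|=O(\ell^2)$.
By Lemma~\ref{lem:cert}, every non-exceptional slot has $F_e(W_e)=1-o(1)$.
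Hence $1-\gamma\le p+o(1)+O(\ell^{1-d/2})$, which is false for $d\ge3$.
\end{proof}

\subsubsection{All output cliques share a small set of slots}

From now on $d=2$.

\begin{lemma}\label{lem:few}
For every constant $\gamma>0$ there is a set $\cE$ of fewer than $n^2\log n$ slots such that, for every $S\in\cG$, at most a $\gamma$ fraction of the slots in $\phi(S)$ lie outside $\cE$.
\end{lemma}
\begin{proof}
Start with $\cE=\emptyset$.
While some $S\in\cG$ violates the conclusion, add all slots of $\phi(S)$ to $\cE$.
Suppose that $|\cE|\ge n^2\log n$ after $t$ steps.
We also have $|\cE|\ge t\gamma\binom\ell2$.

Give each of the $t$ chosen cliques the labels of Lemma~\ref{lem:labels}, with parameter $\g' := \gamma(1-p)/2$.
For $e\in\cE$, let $\Pi_e=\binom{W_e}2$, using the first chosen clique that contains $e$.
At most $t\g'\binom\ell2\le\frac{1-p}2|\cE|$ slots are exceptional in that clique.
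The list has description length $O(t\ell\log n)=o(|\cE|)$, and $|\Pi|\le n^2=o(|\cE|)$.
Lemma~\ref{lem:compress} now gives $(1+p)/2\le p+o(1)$, a contradiction.
\end{proof}

\subsection{Rigidity via four-vertex sets}

A given set of four input vertices lies in $S$ with probability at most $\kappa^4\le n^{-2-4\eps}$, while Lemma~\ref{lem:few} leaves only about $n^2$ relevant slots.
So few slots can require four private vertices.
To use this, we must confine the labels of an output vertex to a short list.
For $Y\subseteq[N]$ and $x\in[N]$, define
\[
\Lambda_Y(x):=\textstyle\bigcup_{y\in Y\setminus\{x\}}J_{xy},\qquad\text{so that}\qquad|\Lambda_Y(x)|\le|Y|\,n^\delta .
\]

\begin{theorem}[rigidity]\label{thm:rigid}
Assume Conjecture~\ref{conj:pc}, let $R$ be an oblivious reduction, and fix the objects of Lemma~\ref{lem:good}.
For every constant $\gamma\in(0,1)$ there are a constant $B$ and a large family $\cG'\subseteq\cG$ with the following property.
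For each $S\in\cG'$ there are sets $K\subseteq S$ and $Y\subseteq\phi(S)$ of size at most $B$, and vertices
\[
a_x\in S\cap\bigl(K\cup\Lambda_Y(x)\bigr)\qquad(x\in\phi(S)),
\]
such that $K\cup\{a_x,a_y\}$ certifies $xy$ for all but a $\gamma$ fraction of the pairs $xy$ in $\phi(S)$.
\end{theorem}

\begin{proof}
Put $\zeta=(\gamma/7)^2$.
Apply Lemmas~\ref{lem:labels} and~\ref{lem:few} with parameter $\zeta$, obtaining $\tau$, $w$ and $\cE$.
Choose a constant $m$ with $w(1-\tau/2)^m\le\zeta$.

\smallskip\noindent\emph{The family $\cG'$.}
For $|Y|\le m$, let $\cF_Y$ consist of all $4$-subsets of the sets $\Lambda_Y(x)\cup\Lambda_Y(y)$ with $xy\in\cE$.
Since $\delta\le\eps/2$,
\[
\kappa^4|\cF_Y|\le n^{-2-4\eps}\cdot n^2\log n\cdot(2mn^\delta)^4\le n^{-\eps}.
\]
So a uniform $k$-set contains $M$ pairwise disjoint members of some $\cF_Y$ with probability at most $(N+1)^mn^{-\eps M}$.
For a large enough constant $M$, this is less than half the density of $\cG$.
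Remove all such $k$-sets from $\cG$ to obtain $\cG'$.

\smallskip\noindent\emph{The sets $Y$ and $K$.}
Fix $S\in\cG'$ and $X=\phi(S)$.
Call $x\in X$ \emph{covered} if $W_x\subseteq\Lambda_Y(x)$.
If $Y$ consists of $m$ independent uniform elements of $X$, then $\Lambda_Y(x)$ misses a given label of $x$ with probability at most $(1-\tau/2)^m$.
So we can fix $Y$ with at most $\zeta\ell$ uncovered vertices.

Let $K_1$ be the union of a maximal family of disjoint members of $\cF_Y$ inside $S$.
Then $|K_1|\le4M$, and $K_1$ meets every member of $\cF_Y$ inside $S$.
Let $K_2$ be the set of input vertices that are labels of at least $\zeta\ell/w$ vertices of $X$.
Then $|K_2|\le w^2/\zeta$.
Let $K=W_0\cup K_1\cup K_2$, adding an element of $S$ if this set is empty.

\smallskip\noindent\emph{One label per vertex.}
Call a covered $x$ \emph{rich} if $|W_x\setminus K|\ge2$.
Let $x,y$ be distinct rich vertices.
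If $xy\in\cE$ and the sets $W_x\setminus K$ and $W_y\setminus K$ were disjoint, then two labels from each would form a member of $\cF_Y$ inside $S\setminus K_1$, which is impossible.
At most $\zeta\binom\ell2$ pairs lie outside $\cE$.
By the choice of $K_2$, at most $\zeta\ell^2/2$ pairs share a label outside $K$.
So there are at most $\zeta\ell^2$ pairs of rich vertices, and hence at most $2\sqrt\zeta\,\ell$ rich vertices.

If $x$ is covered and $W_x\setminus K$ has exactly one element, let $a_x$ be that element.
Otherwise let $a_x$ be any element of $K$.
Suppose that $xy$ is not exceptional and that both endpoints are covered and not rich.
Then $T_{xy}\subseteq K\cup\{a_x,a_y\}\subseteq S$, so this set certifies $xy$.
The remaining pairs form a fraction at most $\zeta+2(\zeta+2\sqrt\zeta)\le\gamma$.
\end{proof}

Call a pair $xy$ in $\phi(S)$ \emph{bad} if $K\cup\{a_x,a_y\}$ does not certify it.
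In a subset of $\phi(S)$ with at least $\ell/2$ vertices, at most a $5\gamma$ fraction of the pairs are bad.

\begin{lemma}\label{lem:distinct}
Let $\gamma\le(1-p)/16$ in Theorem~\ref{thm:rigid}.
There is a constant $c\in(0,1)$ such that $|\{a_x:x\in X'\}|\ge c\ell$ for every $S\in\cG'$ and every $X'\subseteq\phi(S)$ with $|X'|\ge\ell/2$.
\end{lemma}
\begin{proof}
Let $u=|\{a_x:x\in X'\}|$.
Apply Lemma~\ref{lem:compress} to $E=\binom{X'}2$ and $\Pi_{xy}=\binom{K\cup\{a_x,a_y\}}2$.
Here $s=O(\ell\log n)$ and $|\Pi|\le(u+B)^2$.
We get $1-5\gamma\le p+o(1)+O(u/\ell)$.
\end{proof}

\subsection{Limits on oblivious reductions}

\begin{theorem}[clique outputs]\label{thm:main}
Assume Conjecture~\ref{conj:pc}.
Let $k\le n^{1/2-\eps}$, and let $R$ be an oblivious reduction with parameters $(d,N,\ell,p)$, where $d$ and $p$ are constant and $\ell=\omega(\log^2n)$. Then:
\begin{enumerate}[leftmargin=2em,nosep]
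\item $d=2$ and $p\ge1/2$.
\item $\ell=O(k)$ and $\ell/N\le n^{o(1)}k/n$. In particular, $k=n^{\alpha+o(1)}$ with $\alpha>0$ implies $\ell\le N^{\alpha+o(1)}$.
\item $R$ does not have bipartite input.
\item $R$ is not $b$-partite for any constant $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:d2} gives $d=2$.
Apply Theorem~\ref{thm:rigid} with a constant $\gamma\le(1-p)/16$.
Let $S\in\cG'$ and $X=\phi(S)$.

\smallskip\noindent\emph{Density.}
For distinct $x,y\in X$, put
\[
\textstyle\Pi_{xy}=\binom{K\cup\{a_x\}}2\cup\binom{K\cup\{a_y\}}2 .
\]
These sets involve only $O(\ell)$ input pairs in total.
The only pair in $K\cup\{a_x,a_y\}$ that can be missing from $\Pi_{xy}$ is $a_xa_y$, and that pair is present with probability $1/2$.
So $\Prb[g_{xy}=1\mid\Pi_{xy}\subseteq A]\ge1/2-o(1)$ unless $xy$ is bad.
Lemma~\ref{lem:compress} with $E=\binom X2$ gives $(1-\gamma)/2\le p$.
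As $\gamma$ can be arbitrarily small, $p\ge1/2$.

\smallskip\noindent\emph{Sizes.}
Lemma~\ref{lem:distinct} gives $c\ell\le k$.
It also gives $|S\cap\Lambda_Y|\ge c\ell/2$, where $\Lambda_Y:=\bigcup_{x\in[N]}\Lambda_Y(x)$ has size at most $BNn^\delta$.
Suppose that $c\ell/2\ge6\kappa BNn^\delta$.
By Lemma~\ref{lem:binom} and a union bound over $Y$, the density of $\cG'$ is then at most $(N+1)^B2^{-c\ell/2}=n^{-\omega(1)}$.
But $\cG'$ is large.
Hence $\ell/N=O(n^\delta\kappa)$, and $\delta$ can be arbitrarily small.
If $k=n^{\alpha+o(1)}$, the two bounds give $N\ge\ell\, n^{1-\alpha-o(1)}\ge\ell^{1/\alpha-o(1)}$.

\smallskip\noindent\emph{Bipartite input.}
Suppose that $R$ reads only the pairs across a cut.
Choose $X'\subseteq X$ with $|X'|\ge\ell/2$ such that all $a_x$ with $x\in X'$ are on the same side.
For $x,y\in X'$, the circuit does not read $a_xa_y$.
With $\Pi_{xy}$ as above, $\Prb[g_{xy}=1\mid\Pi_{xy}\subseteq A]=1-o(1)$ unless $xy$ is bad.
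Lemma~\ref{lem:compress} with $E=\binom{X'}2$ gives $1-5\gamma\le p$, a contradiction.

\smallskip\noindent\emph{Partite output.}
Suppose that $R$ is $b$-partite, and put $\theta=(1-p)/8\ge2\gamma$.
We will find a map from input vertices to output vertices that has a short description and sends many vertices of $S$ into $X$.

For $a\in[n]$ and $x\in[N]$, let $\pi(a,x)$ be the fraction of $y\in X$ such that $y\ne x$ and $K\cup\{a,a_y\}$ certifies $xy$.
By Markov's inequality, there is $X'\subseteq X$ with $|X'|\ge\ell/2$ and
\begin{equation}\label{eq:in}
\pi(a_x,x)\ge1-\theta-o(1)\qquad(x\in X').
\end{equation}
By Lemma~\ref{lem:cert}(3) and Lemma~\ref{lem:good}(3), and since $(1+p)/2=1-4\theta$,
\begin{equation}\label{eq:out}
\pi(a,x)\le1-4\theta+o(1)\qquad(a\in S,\ x\notin X).
\end{equation}
By Hoeffding's inequality and a union bound over the $nN$ pairs $(a,x)$, there are $y_1,\dots,y_h\in X$, with $h=O(\log n)$, whose empirical fractions $\hat\pi(a,x)$ are all within $\theta/2$ of $\pi(a,x)$.
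Say that $a$ \emph{points to} $x$ if $\hat\pi(a,x)\ge1-2\theta$ and $a\in K\cup\Lambda_Y(x)$.
Let $U\subseteq[n]$ be the set of vertices that point to some $x$, and let $\psi(a)$ be the least such $x$.
Every fiber of $\psi$ has size at most $B+Bn^\delta\le n^{1/4}$.

By~\eqref{eq:in} and Lemma~\ref{lem:distinct}, $|S\cap U|\ge c\ell$.
By~\eqref{eq:out}, $\psi(S\cap U)\subseteq X$, so this image has at most $b$ vertices in each part.
The pair $(U,\psi)$ depends on $S$ only through $K$, $Y$ and $(y_i,a_{y_i})_{i\le h}$, so it takes at most $\exp(O(\log^2n))$ values.
For each fixed value, Lemma~\ref{lem:occ} shows that a uniform $k$-set has the two properties just listed with probability at most $(n+1)e^{-\Omega(\ell)}$.
The density of $\cG'$ is therefore at most $\exp(O(\log^2n)-\Omega(\ell))=n^{-\omega(1)}$, a contradiction.
\end{proof}

The same method applies when the output is a biclique.
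In Definition~\ref{def:red}, let the slots be the pairs between two sides of sizes $N_1$ and $N_2$, and let $\phi(S,r)$ be a biclique with sides of sizes $\ell_1$ and $\ell_2$.

\begin{theorem}[biclique outputs; proof in~\ref{app:bip}]\label{thm:bip}
Assume Conjecture~\ref{conj:pc}, and let $k\le n^{1/2-\eps}$.
Every such oblivious reduction with constant $p$ and $\ell_1,\ell_2=\omega(\log^2n)$ satisfies $\ell_i=O(k)$ and $\ell_i/N_i\le n^{o(1)}k/n$ for $i=1,2$.
In particular, $\ell_1\ell_2=o(\min\{N_1,N_2\})$.
\end{theorem}

So if $N_1\ge N_2^{1+\Omega(1)}$, oblivious reductions stay a polynomial factor away from the conjectured threshold $\ell_1\approx\sqrt{N_1}$, $\ell_2\approx\sqrt{N_2}$.

\begin{remark}\label{rem:tight}
The parameter bounds of Theorem~\ref{thm:main} are attained.
Suppose that $p\ge1/2$, $\ell\le k$ and $\ell/N\le k/n$.
Keep the first $m=\lfloor\ell n/k\rfloor$ vertices, add $N-m$ vertices with random edges, and then add each missing edge with probability $2p-1$.
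This is an oblivious reduction on the large family $\{S:|S\cap[m]|=\ell\}$.
Some hardness assumption is also necessary.
A circuit that detects the input clique with probability $1-o(1)$ can plant any structure at a location chosen by its coins.
\end{remark}

\begin{remark}\label{rem:scope}
The theorems do not cover reductions whose output location depends on the random edges of the input.
They do not cover Turing reductions or hybrid arguments in which the null distribution is not sent to the null distribution, such as the argument for a constant number of cliques in~\cite[Remark~2.8]{KVWX}.
They also do not cover outputs whose density tends to $0$ or $1$, or whose signal is weaker than a clique or biclique.
If Conjecture~\ref{conj:pc} is true, a derivation of the partite conjecture from it has to leave the framework of Definitions~\ref{def:red} and~\ref{def:part}.
\end{remark}

\section{A Junta Theorem for Circuits on a Planted Clique}\label{sec:junta}

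We first use the embedding method of~\cite{HS} to show that a circuit gains at most a constant factor from the clique, even when it is shown a few clique vertices.
We then write the high-degree part of $F_g(S)$ as a sum of efficiently computable quantities to which this bound applies.

\subsection{Fourier preliminaries}

Let $g$ be a Boolean function of a graph on $[n]$.
For an edge set $H$, let $\chi_H(A)=(-1)^{|H\setminus A|}$, and let $V(H)$ be the set of endpoints of $H$.
Write $g=\sum_H\hat g(H)\chi_H$, and group the terms by vertex set:
\[
g_W:=\textstyle\sum_{V(H)=W}\hat g(H)\chi_H,\qquad \alpha_W:=\sum_{V(H)=W}\hat g(H).
\]
The functions $g_W$ are orthogonal under $Q_n$, and $\sum_W\|g_W\|_2^2\le1$.
We have $\E_{P_S}g_W=\alpha_W\mathbf 1\{W\subseteq S\}$.
Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:F}
F_g(S):=\E_{P_S}g=\sum_{W\subseteq S}\alpha_W,
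\qquad\quad
\sum_{|W|<j}\alpha_W^2\le2^{j^2}.
\end{equation}

\subsection{Revealing clique vertices}

In the next two lemmas, a circuit may output a rational number in $[0,1]$.

\begin{lemma}[cf.~\cite{HS}; proof in~\ref{app:embed}]\label{lem:embed}
Assume Conjecture~\ref{conj:pc} and fix $\eps,C>0$.
For all large $n$, all $k\le n^{1/2-\eps}$ and every $[0,1]$-valued circuit $f$ of size at most $n^C$,
\[
\E_{P_{n,k}}f\le20\,\E_{Q_n}f+n^{-C}.
\]
\end{lemma}

\begin{lemma}[proof in~\ref{app:hint}]\label{lem:hint}
Assume Conjecture~\ref{conj:pc} and fix $\eps,C>0$ and $j\ge1$.
For all large $n$, all $j\le k\le n^{1/2-\eps}$, every $j$-set $T$ and every $[0,1]$-valued circuit $f$ of size at most $n^C$,
\[
\E_S\bigl[\E_{P_S}f\ \big|\ T\subseteq S\bigr]\le40\cdot2^{j^2}\,\E_{Q_n}f+n^{-C}.
\]
\end{lemma}

\subsection{The high-degree part}

\begin{lemma}\label{lem:tail}
Assume Conjecture~\ref{conj:pc} and fix $\eps,C>0$ and $j\ge1$.
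For $k\le n^{1/2-\eps}$, every Boolean circuit $g$ of size at most $n^C$ satisfies
\[
\E_S\Bigl|\textstyle\sum_{W\subseteq S,\ |W|\ge j}\alpha_W\Bigr|=O(n^{-\eps j}).
\]
\end{lemma}

\begin{proof}
We may assume $k\ge j$.
For each $j$-set $T$, define
\[
I_T(A):=\sum_{W\supseteq T}\binom{|W|}{j}^{-1}g_W(A).
\]
This is the Shapley--Taylor index~\cite{SDA} of the set function
\[
U\longmapsto h_U(A):=\E_{Q_n}\bigl[g\bigm|A[U]\bigr]=\textstyle\sum_{W\subseteq U}g_W(A).
\]
It has three properties.

First, each $W$ has $\binom{|W|}j$ subsets of size $j$, so
\begin{equation}\label{eq:sum}
\sum_{T\subseteq S}\E_{P_S}I_T=\sum_{W\subseteq S,\ |W|\ge j}\alpha_W .
\end{equation}

Second, orthogonality gives $\sum_T\|I_T\|_2^2=\sum_{|W|\ge j}\binom{|W|}j^{-1}\|g_W\|_2^2\le1$. Hence
\begin{equation}\label{eq:l1}
\textstyle\sum_T\E_{Q_n}|I_T|\le n^{j/2}.
\end{equation}

Third, $I_T$ is efficiently computable.
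Order $[n]$ uniformly at random, and let $U$ be the set of vertices that precede every vertex of $T$.
For $W\supseteq T$ we have $\Prb[W\setminus T\subseteq U]=\binom{|W|}j^{-1}$. Therefore
\[
I_T(A)=\E_U\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,h_{U\cup T'}(A).
\]
In particular $|I_T|\le2^j$.
An unbiased estimate of $h_U(A)$ is obtained by resampling the pairs not inside $U$ and evaluating $g$.
Take polynomially many samples, and fix the coins by a union bound over all inputs.
This gives a polynomial-size $[0,1]$-valued circuit that is within $n^{-j}$ of $2^{-j}|I_T|$ everywhere.

Apply Lemma~\ref{lem:hint} to these circuits, with a large enough constant in place of $C$.
By~\eqref{eq:sum} and~\eqref{eq:l1}, the quantity to be bounded is at most
\[
\sum_T\kappa^j\,\E_S\bigl[\E_{P_S}|I_T|\ \big|\ T\subseteq S\bigr]
=O\Bigl(\kappa^j\sum_T\bigl(\E_{Q_n}|I_T|+n^{-j}\bigr)\Bigr)
=O(\kappa^jn^{j/2})=O(n^{-\eps j}).\qedhere
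\]
\end{proof}

\subsection{Junta theorem}

\begin{theorem}[junta theorem]\label{thm:junta}
Assume Conjecture~\ref{conj:pc}.
Fix $\eps,C>0$ and $0<\delta\le1/10$, and put $\sigma=\min\{\delta,\eps\}/3$.
For all large $n$, all $k\le n^{1/2-\eps}$ and every Boolean circuit $g$ of size at most $n^C$, there is $J\subseteq[n]$ with $|J|\le n^\delta$ such that
\[
\Prb_S\bigl[\,|F_g(S)-F_g(S\cap J)|>n^{-\sigma/2}\,\bigr]\le n^{-C}.
\]
\end{theorem}

\begin{proof}
Let $j$ and $m$ be large constants.
Let $J$ be the union of all sets $W$ with $|W|<j$ and $|\alpha_W|>n^{-\sigma}$.
By~\eqref{eq:F}, $|J|\le j2^{j^2}n^{2\sigma}\le n^\delta$.
Put $\omega_W=|\alpha_W|$ if $|W|<j$ and $W\not\subseteq J$, and $\omega_W=0$ otherwise.
Then $\omega_W\le n^{-\sigma}$ for all $W$.

By Lemma~\ref{lem:binom}, $|S\cap J|<j$ except with probability $n^{-j/3}$. In that case
\[
|F_g(S)-F_g(S\cap J)|\le\Bigl|\sum_{W\subseteq S,\ |W|\ge j}\alpha_W\Bigr|+\Xi,
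\qquad\text{where}\quad\Xi:=\sum_{W\subseteq S}\omega_W .
\]
By Lemma~\ref{lem:tail}, the first term exceeds $n^{-\sigma/2}/2$ with probability $O(n^{\sigma/2-\eps j})$.

To bound $\Xi$, fix a set $V$ of size at most $jm$, and group the sets $W$ by $W\cap V$ and by $i=|W\setminus V|$.
A group has at most $n^i$ members, so~\eqref{eq:F} and Cauchy--Schwarz give
\[
\sum_W\omega_W\,\kappa^{|W\setminus V|}\le2^{jm}\Bigl(n^{-\sigma}+2^{j^2}\sum_{i=1}^j(\kappa\sqrt n)^i\Bigr)=O(n^{-\sigma}).
\]
We have $\E\,\Xi^m\le\sum_{W_1,\dots,W_m}\omega_{W_1}\cdots\omega_{W_m}\,\kappa^{|W_1\cup\dots\cup W_m|}$.
Sum over $W_m,W_{m-1},\dots,W_1$ in turn, each time taking $V$ to be the union of the earlier sets.
This gives $\E\,\Xi^m=O(n^{-\sigma m})$.
So $\Xi$ exceeds $n^{-\sigma/2}/2$ with probability $O(n^{-\sigma m/2})$.
For large $j$ and $m$, the three error probabilities sum to at most $n^{-C}$.
\end{proof}

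\begin{corollary}[logarithmic leakage]\label{cor:leak}
Assume Conjecture~\ref{conj:pc}, let $k\le n^{1/2-\eps}$, and fix $C,c>0$.
Let $\mu$ be a distribution on $k$-sets such that $\mu(S)\le n^C/\binom nk$ for all $S$, and $\Prb_\mu[a,a'\in S]\le n^{-c}$ for all $a\ne a'$.
Then every polynomial-size circuit distinguishes $\E_{S\sim\mu}P_S$ from $Q_n$ with advantage at most $n^{-\Omega(1)}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:junta} with $\delta=\min\{c/3,1/10\}$ and failure probability at most $n^{-C-1}$.
Under $\mu$, the failure probability is at most $1/n$, and $\Prb_\mu[|S\cap J|\ge2]\le n^{-c/3}$.
If $|S\cap J|\le1$, then $P_{S\cap J}=Q_n$.
\end{proof}

\begin{remark}
In the language of~\cite{BB}, the partite promise leaks $\Theta(k)$ bits about the clique.
Corollary~\ref{cor:leak} shows that the usual conjecture tolerates $O(\log n)$ bits of leakage that leave every pair polynomially unlikely.
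Theorem~\ref{thm:main}(4) shows that, under the same conjecture, oblivious reductions cannot produce the partite promise once the clique has size $\omega(\log^2n)$.
\end{remark}

\appendix
\section{Technical lemmas for Section~\ref{sec:rigid}}

\subsection{Fixing the coins}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\xi(r)$ be the probability that $R(A,r)$ is not typical when $A\sim Q_n$.
By Lemma~\ref{lem:typical} and Condition 1, $\E_r\,\xi(r)=o(1)$.
Let $\xi'(S,r)$ be the probability, over $A\sim P_S$, that $\phi(S,r)$ is not a clique or, in the $b$-partite case, that the degree condition of Definition~\ref{def:part} fails.
Its mean over $S\in\cS$ and $r$ is $o(1)$.
By Markov's inequality and averaging, there are $\eta_0\to0$ and coins $r$ such that $\xi(r)\le\eta_0$, and $\xi'(S,r)\le\eta_0$ for at least half of the sets in $\cS$.
Call this half $\cG_0$, and choose a constant $C$ such that $N\le n^C$ and $\cG_0$ has density at least $n^{-C}$.
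Every $S\in\cG_0$ has $F_e(S)\ge1-\eta_0$ for all slots $e\subseteq\phi(S)$, and satisfies (3) with $\eta_0$ in place of $\eta$.

Apply Theorem~\ref{thm:junta} to each circuit $g_e$, with failure probability at most $n^{-Cd-C-1}$, and let $J_e$ be the resulting set.
Except with probability $n^{-C-1}$, a uniform $S$ satisfies $|F_e(S)-F_e(T_e)|\le n^{-\sigma/2}$ for all slots at once.

For $1\le|Z|\le\log n$, the set $\bigcup_{e\subseteq Z}J_e$ has size at most $n^\delta\log^dn\le n^{1/6}$.
By Lemma~\ref{lem:binom}, it contains $D|Z|$ vertices of $S$ with probability at most $n^{-D|Z|/3}$.
So (2) fails with probability at most $\sum_{z\ge1}(Nn^{-D/3})^z$, which is at most $n^{-C-1}$ for a large integer $D$.

Remove both kinds of failing sets from $\cG_0$ to obtain $\cG$, and put $\eta=\eta_0+n^{-\sigma/2}$.
\end{proof}

\subsection{Biclique outputs}\label{app:bip}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
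Lemmas~\ref{lem:typical}--\ref{lem:compress} hold, with the same proofs, for the new set of slots.
Let $S\in\cG$, and let $X_1,X_2$ be the sides of $\phi(S)$.
Define $W_0$, the labels $W_x$ and exceptional slots as before, using the slots in $X_1\times X_2$.

Let $m$ be a large constant and $\tau=1/(4m^2)$, and let $\beta$ be the fraction of exceptional slots.
Choose $a_e\in T_e\setminus W_e$ for each exceptional $e$, and sample $m$ vertices from each side.
As in Lemma~\ref{lem:labels}, given that $e$ is sampled, with probability at least $1/2$ no other sampled slot $e'$ has $a_e\in T_{e'}$.
Such slots have distinct $a_e$, so Lemma~\ref{lem:good}(2) gives $\beta m^2/2\le2Dm$.
We choose $m$ so that $\beta\le(1-p)/4$.

As in Theorem~\ref{thm:rigid}, sampling gives a set $Y\subseteq X_2$ of constant size such that $W_x\subseteq\Lambda_Y(x)$ for all $x$ in a set $X'\subseteq X_1$ with $|X'|\ge\ell_1/2$.
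Let $u=|\bigcup_{x\in X'}W_x|$.
Apply Lemma~\ref{lem:compress} to $E=X'\times X_2$ and $\Pi_e=\binom{W_e}2$.
Here $s=O((\ell_1+\ell_2)\log n)$ and $|\Pi|=O(u\ell_2+\ell_1+\ell_2)$.
At most a $2\beta$ fraction of $E$ is exceptional, so
\[
(1+p)/2\le p+o(1)+O\bigl(\sqrt{u/\ell_1}\bigr).
\]
Thus $u=\Omega(\ell_1)$, and so $\ell_1=O(k)$.

Moreover, every $S\in\cG$ has $\Omega(\ell_1)$ vertices in one of the polynomially many sets $\bigcup_x\Lambda_Y(x)$, where $x$ ranges over the first side.
These sets have size $O(N_1n^\delta)$.
Since $\cG$ is large and $\ell_1=\omega(\log n)$, Lemma~\ref{lem:binom} forces $\ell_1=O(\kappa N_1n^\delta)$, and $\delta$ can be arbitrarily small.
The second side is symmetric.
Finally, $\ell_1\ell_2/N_i\le n^{o(1)}k^2/n=o(1)$ for $i=1,2$.
\end{proof}

\section{Technical lemmas for Section~\ref{sec:junta}}

\subsection{The embedding argument}\label{app:embed}

We use Shearer's entropy inequality in the following form.
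Let $\lambda$ be the uniform distribution on a Boolean cube, and let $\nu$ be any distribution on it.
If a random set $I$ of coordinates contains each coordinate with probability at most $\theta$, then the marginals satisfy $\E_I\KL(\nu_I\|\lambda_I)\le\theta\,\KL(\nu\|\lambda)$.

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Suppose that the bound fails for infinitely many $n$.
For these $n$, the mean $\mu:=\E_{P_{n,k}}f$ is at least $n^{-C}$, and $\E_{Q_n}f\le\mu/20$.
Let $\bar f$ be the average of $f$ over all vertex permutations, and put $m=\lfloor n/\log^2n\rfloor$.
For a graph $H$ on $[m]$, let $u(H)$ be the mean of $\bar f$ over uniformly random extensions of $H$ to $[n]$.

If $H\sim Q_m$, then $\E\,u(H)\le\mu/20$, so $\Prb[u(H)>\mu/4]\le1/5$.

Now fix a $k$-set $S\subseteq[m]$.
Let $\nu$ have density $\bar f/\mu$ with respect to $P_S$, so that $\KL(\nu\|P_S)\le C\log n$.
A uniform $m$-set $U\supseteq S$ contains a given pair outside $\binom S2$ with probability at most $m/n$.
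By symmetry, the divergence between the marginals of $\nu$ and $P_S$ on the graph induced by $U$ is the same for all such $U$.
By Shearer's inequality it is at most $C/\log n$.
For $U=[m]$, the ratio of the two marginals is $u/\mu$.
Pinsker's inequality therefore gives $\E_{H\sim P_{m,k}}|u(H)/\mu-1|=o(1)$.
So $u(H)\ge3\mu/4$ with probability $1-o(1)$ under $P_{m,k}$.

With polynomially many samples we can estimate $u(H)$ to within $\mu/8$, with failure probability $o(1)$.
Comparing the estimate with $\mu/2$ distinguishes $P_{m,k}$ from $Q_m$ with advantage at least $4/5-o(1)$, and the coins can be fixed by averaging.
Since $k\le m^{1/2-\eps/2}$, this contradicts Conjecture~\ref{conj:pc}.
\end{proof}

\subsection{Passing to a common neighborhood}\label{app:hint}

\begin{proof}[Proof of Lemma~\ref{lem:hint}]
Let $P'$ be the average of $P_S$ over the $k$-sets $S\supseteq T$.
Let $Z$ be the set of vertices outside $T$ that are adjacent to all of $T$, and let $z=|Z|$.
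Let $\beta$ record $Z$ and the status of all pairs not inside $Z$.
Given $\beta$, the graph $A[Z]$ has law $Q_z$ under $P_T$, and law $P_{z,k-j}$ under $P'$.
The ratio of the probabilities of $\beta$ under $P'$ and under $P_T$ is
\[
2^{j(k-j)}\binom z{k-j}\Big/\binom{n-j}{k-j}\le\Bigl(\frac{2^jz}{n-j}\Bigr)^{k-j}.
\]
Under $P'$, we have $z\sim k-j+\mathrm{Bin}(n-k,2^{-j})$.
So $|z-2^{-j}(n-j)|\le\sqrt n\log n$ except with probability $n^{-\omega(1)}$.
On this event the ratio is at most $\exp(O(k\log n/\sqrt n))\le2$.

For each such $\beta$, hardwire $\beta$ into $f$ and apply Lemma~\ref{lem:embed} on $z$ vertices, with constants $\eps/2$ and $C+1$.
Averaging over $\beta$ gives $\E_{P'}f\le40\,\E_{P_T}f+n^{-C}$.
Finally, $\E_{P_T}f\le2^{j^2}\E_{Q_n}f$.
\end{proof}

\section{Tail bounds}

\begin{lemma}\label{lem:binom}
For a fixed $U\subseteq[n]$ and an integer $s\ge1$, we have $\Prb[|S\cap U|\ge s]\le(\kappa|U|)^s$.
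For real $s\ge6\kappa|U|$, the same probability is at most $2^{-s}$.
\end{lemma}
\begin{proof}
For integer $s$, a union bound gives $\binom{|U|}s\kappa^s\le(\kappa|U|)^s/s!\le(e\kappa|U|/s)^s$.
For real $s$, round up.
\end{proof}

\begin{lemma}\label{lem:occ}
Fix $b\ge1$ and $c\in(0,1)$, and partition $[N]$ into $\ell/b$ parts.
Let $U\subseteq[n]$, and let $\psi:U\to[N]$ have fibers of size at most $n^{1/4}$.
The probability that $|S\cap U|\ge c\ell$ and that $\psi(S\cap U)$ has at most $b$ vertices in every part is at most $(n+1)e^{-\Omega(\ell)}$.
\end{lemma}
\begin{proof}
If $\kappa|U|\le c\ell/6$, use Lemma~\ref{lem:binom}.
Otherwise put $s=c/(100\kappa)$, which is at least $n^{1/4}$.
Within the preimage of each part, merge whole fibers greedily into blocks of size between $s$ and $2s$, and collect the blocks into groups of $b+1$.
Fewer than $2s(b+1)$ elements are left over in each part.
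The total left over is at most $4s\ell\le|U|/4$.
So there are at least $\frac34|U|/(2s(b+1))\ge\ell/(b+1)$ groups.

If $S$ meets all the blocks of one group, then $\psi(S\cap U)$ has $b+1$ vertices in one part.
Suppose first that $S$ contains each vertex independently with probability $\kappa$.
Then each group has this property independently, with probability at least $(1-e^{-c/100})^{b+1}$.
So the probability that no group has it is $e^{-\Omega(\ell)}$.
Conditioning on $|S|=k$, an event of probability at least $1/(n+1)$, gives the claim.
\end{proof}

\end{document}
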